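\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\title{Higher-Order MDS Properties of\\ Hyperderivative Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code is higher-order MDS if it meets the generalized Singleton bound for average-radius list decoding. Generic Reed-Solomon codes have this property for every list size $L$. In this paper, we ask whether the same holds for Hyperderivative Reed-Solomon (HRS) codes with $s$ rows and $r$ columns under the NRT metric. We prove that the bound can be met for all lengths and dimensions, over suitable finite fields, exactly when $s=1$, $L\le 2$ or $(s,L)=(2,3)$. We also prove that the loss is bounded independently of the length. For generic evaluation points and minimum distance $d$, the total distance from a word to $L+1$ distinct codewords is at least $Ld-\frac{s}{2}L\log_2L$ in every characteristic. It is at least $Ld-\binom L2$ if the characteristic is at least the dimension; under this assumption the earlier bound, valid for all evaluation points, loses $(r-1)\binom L2$. As a consequence, for fixed $s$, long HRS codes with random evaluation points are list decodable within $\eta$ of capacity with list size $O(1/\eta)$, over fields of linear size and any characteristic.
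\end{abstract}

\section{Introduction}

Throughout, $\F_q$ is a finite field of characteristic $p$. Consider a linear code of length $n$ and dimension $t$ over $\F_q$, first with the Hamming metric. It is maximum distance separable (MDS) if its minimum distance is $n-t+1$. Equivalently, the distances from any word to two distinct codewords add up to more than $n-t$. In list decoding, one asks the same question about $L+1$ codewords. The generalized Singleton bound of Shangguan and Tamo~\cite{ST} says that, over large alphabets and up to rounding, lists of size $L$ permit a decoding radius of at most $\frac{L}{L+1}(n-t)$. It led to the following notion~\cite{Roth,BGM}, which we state for an arbitrary metric.

\begin{definition}\label{def:LMDS}
For a code $\C$, let $D_L(\C)$ be the minimum of $\sum_{i=0}^{L}\operatorname{dist}(\bs c_i,\bs y)$ over all words $\bs y$ and all distinct $\bs c_0,\dots,\bs c_L\in\C$, with $D_L(\C)=\infty$ if $|\C|\le L$. A linear code of length $n$ and dimension $t$ is \emph{$L$-MDS} if $D_m(\C)\ge m(n-t)+1$ for all $1\le m\le L$.
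\end{definition}

Brakensiek, Gopi and Makam~\cite{BGM} proved that for all $n,t,L$, some Reed-Solomon (RS) code over any sufficiently large field is $L$-MDS, and in fact a random one is. Their proof uses the GM-MDS theorem~\cite{Lovett,YH}. Relaxed versions hold over fields of polynomial and linear size~\cite{GZ,AGL}. In the rank metric, Gabidulin codes take the place of RS codes, and Guo, Xing, Yuan and Zhang~\cite{GXYZ} showed that generic Gabidulin codes also meet the generalized Singleton bound.

Our subject is the Niederreiter-Rosenbloom-Tsfasman (NRT) metric on $s\times r$ matrices~\cite{Nied,RT}. Here the counterparts of RS codes are the Hyperderivative Reed-Solomon (HRS) codes, which have length $n=rs$ and minimum distance $d=n-t+1$~\cite{RT,Skr}. Gu and Zhang~\cite{GuZhang} gave a Welch-Berlekamp algorithm for their unique decoding. Lei, Gu and Zhang~\cite{LGZ} gave a list decoder up to relative radius $1-t/n-\eta$ when $t/p$ is bounded. Their list size bound is polynomial in $n$, and is constant when $s$ is at least of order $\eta^{-2}$. In terms of the \emph{defect}
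$$\Delta_L(\C)=Ld-D_L(\C),$$
they also proved that every HRS code with $p\ge t$ satisfies
\begin{equation}\label{eq:LGZ}
\Delta_L(\C)\le (r-1)\binom L2
\end{equation}
\cite[Theorem 2.6]{LGZ}. For fixed $s$, this bound grows linearly with the length, and it gives no information once $L>2s+1$ and $r$ is large. The same codes have been studied as multiplicity codes in the metric that counts erroneous columns~\cite{RVW,CZ}. Those results do not cover NRT balls, in which every column may contain an error.

An HRS code is $L$-MDS exactly when $\Delta_m\le m-1$ for all $m\le L$. The Hamming and rank metrics suggest that generic HRS codes should have this property. Do they? If not, how large is their defect? Let $\sigma(L)$ be the total number of ones in the binary expansions of $0,1,\dots,L-1$, so that $\sigma(L)\le\frac12L\log_2L$. We prove the following.

\begin{itemize}
\item For given $s$ and $L$, there are $L$-MDS HRS codes of all lengths and dimensions, over suitable finite fields, if and only if $s=1$, $L\le2$ or $(s,L)=(2,3)$. In all other cases, no HRS code with $r\ge4$ and $5\le t\le n-5$ is $L$-MDS (Theorem~\ref{thm:class}).
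\item For generic evaluation points, $\Delta_L\le s\,\sigma(L)$ in every characteristic, and $\Delta_L\le\binom L2$ if $p\ge t$ (Theorem~\ref{thm:main}). Thus the factor $r-1$ in (\ref{eq:LGZ}) disappears.
\item If $s$ is a power of $p$, then $\Delta_L\ge s(L-1)$ for all evaluation points, provided that $r\ge2L-1$ and $t$ is not too close to $0$ or $n$ (Lemma~\ref{lem:lower}). In this range the first upper bound is exact for $L=2,3$, and is within a factor $\log_2L$ of the truth for all $L\ge2$.
\item For fixed $s$, long HRS codes with random evaluation points achieve list-decoding capacity in the NRT metric, with list size $O(1/\eta)$ at gap $\eta$, over all fields of size at least a constant times $r$ (Theorem~\ref{thm:linear}). The constant depends on $s$ and $\eta$.
\end{itemize}

The proof of~\cite{BGM} is not available here. It would need a GM-MDS theorem with repeated roots, which Lovett conjectured~\cite{Lovett} and Greaves and Syatriadi disproved~\cite{GS}. The proof of (\ref{eq:LGZ}) uses a Wronskian in the variable $X$, as in the subspace designs of Guruswami and Kopparty~\cite{GK}, and each derivative lowers the order of vanishing at all $r$ points. We differentiate with respect to the evaluation points instead, so that each derivative lowers it at only one point. The resulting inequality (Lemma~\ref{lem:design}) has error term $s\,\sigma(\ell)$ for subspaces of dimension $\ell$. When $s$ is a power of $p$, this term is best possible for every $\ell$.

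Several ingredients come from earlier work. Differentiating along a family of lines is the idea behind the Grauert-M\"ulich theorem~\cite{OSS}, which Brenner and Kaid~\cite{BK} applied to syzygy bundles. Wronskians built from hyperderivatives are classical~\cite{SV}; see~\cite{CT} for several variables. We pass from subspaces to lists by the argument of Chen and Zhang~\cite{CZ}, adapted to the NRT metric in~\cite{LGZ}. We reduce the field size by exposing the points one at a time, as in~\cite{GZ,AGL,LMS}.

The rest of the paper has four parts and a conclusion. Section 2 fixes notation. Section 3 bounds the defect of generic HRS codes. Section 4 gives the lower bounds and the classification. Section 5 treats fields of linear size.

\section{Preliminaries and Notation}

\subsection{Hyperderivatives}

For a polynomial $f$ in variables $z=(z_0,\dots,z_r)$ and $\beta\in\mathbb N^{r+1}$, the hyperderivative $\partial^{(\beta)}f$ is defined by $f(z+u)=\sum_\beta\partial^{(\beta)}f(z)\,u^\beta$. In every characteristic,
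\begin{equation}\label{eq:leibniz}
\partial^{(\tau)}(fg)=\sum_{\tau'+\tau''=\tau}\partial^{(\tau')}f\,\partial^{(\tau'')}g,\qquad
\partial^{(\tau)}\partial^{(\gamma)}f=\prod_{j}\binom{\gamma_j+\tau_j}{\tau_j}\,\partial^{(\gamma+\tau)}f.
\end{equation}
We write $|\beta|=\sum_j\beta_j$ and $\supp\beta=\{j:\beta_j\ne0\}$. In one variable, $(X-\alpha)^a$ divides $f$ if and only if $\partial^{(b)}f(\alpha)=0$ for all $b<a$.

\subsection{The NRT Metric and HRS Codes}

A nonzero column of length $s$ has NRT weight $s-b$, where $b$ is the number of zeros before its first nonzero entry. The zero column has weight $0$. The weight $\omega_N$ of a matrix is the sum of the weights of its columns, and $d_N(\bs x,\bs y)=\omega_N(\bs x-\bs y)$.

Let $\A=(\alpha_1,\dots,\alpha_r)$ consist of distinct elements of $\F_q$, and let $1\le t\le n=rs$. The HRS code consists of the matrices
$$EV_\A(f)=\bigl(\partial^{(b)}f(\alpha_j)\bigr)_{0\le b<s,\ 1\le j\le r},\qquad f\in\F_q[X],\quad\deg f\le k:=t-1.$$
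We omit the multiplier matrix of~\cite{GuZhang}, since scaling entries by nonzero constants is an isometry. We do not assume $s\le p$. Let $\nu_j(f)$ be the order of vanishing of $f$ at the $j$-th evaluation point. Column $j$ of $EV_\A(f)$ has weight $s-\min\{s,\nu_j(f)\}$, and the minimum distance is $d=n-k$.

The quantity $Ld$ is the right benchmark for $D_L$. Indeed, if $q>L$, take $L+1$ scalar multiples of a codeword of weight $d$. One of them, used as $\bs y$, shows that $\Delta_L\ge0$. We may also split the columns into $L+1$ groups whose weights differ by at most $s$, and let $\bs y$ copy the $i$-th multiple on the $i$-th group. Then all $L+1$ codewords lie within distance $\frac{L}{L+1}d+s$ of $\bs y$.

\subsection{Agreement Patterns}

\begin{definition}
A \emph{pattern} is an array $a=(a_{ij})_{i\in I,\,1\le j\le r}$ of integers in $[0,s]$. For nonempty $J\subseteq I$, put
$$w_j(J)=\sum_{i\in J}a_{ij}-\max_{i\in J}a_{ij},\qquad w(J)=\sum_{j=1}^rw_j(J).$$
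A \emph{solution} at $\A$ is a family of polynomials $(P_i)_{i\in I}$ with $\nu_j(P_i-P_{i'})\ge\min\{a_{ij},a_{i'j}\}$ for all $i,i',j$. It is \emph{trivial} if all the $P_i$ are equal. Its degree is $\max_i\deg P_i$.
\end{definition}

This definition makes sense over any field. For each $j$, fix an index $i_j\in I$ at which $a_{ij}$ is largest.

\begin{lemma}\label{lem:pattern}
The defect $\Delta_L$ is the maximum of $w(I)-Lk$ over the patterns with $|I|=L+1$ that have a solution of degree at most $k$ consisting of distinct polynomials.
\end{lemma}
\begin{proof}
Given $\bs y$ and $P_0,\dots,P_L$, let $s-a_{ij}$ be the weight of column $j$ of $EV_\A(P_i)-\bs y$. Then $(P_i)$ is a solution, and the total distance is $(L+1)n-\sum a_{ij}\ge Ln-w(I)$. Conversely, given a solution, copy column $j$ of $\bs y$ from $EV_\A(P_{i_j})$. The total distance is then at most $Ln-w(I)$. Finally, $Ld=Ln-Lk$.
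\end{proof}

Normalize one of the $P_i$ to be zero. The solutions of degree at most $k$ are then defined by the linear equations
$$\partial^{(b)}(P_i-P_{i_j})(\alpha_j)=0\qquad(1\le j\le r,\ i\ne i_j,\ 0\le b<a_{ij}).$$
Their matrix is $M_{a,k}(\A)$, where $M_{a,k}$ has entries in $\mathbb Z[x_1,\dots,x_r]$. At most $s(|I|-1)$ rows come from the point $j$, and their entries are polynomials in $x_j$ alone, of degree at most $k$. A nontrivial solution of degree at most $k$ exists if and only if $M_{a,k}(\A)$ does not have full column rank.

\subsection{Edges of the Hypercube}

\begin{theorem}[\cite{Harper,Hart}]\label{thm:cube}
Any $\ell$ vertices of a hypercube span at most $\sigma(\ell)$ edges, and the binary expansions of $0,\dots,\ell-1$ span exactly $\sigma(\ell)$. Moreover, $\sigma(\ell)\le\frac12\ell\log_2\ell$.
\end{theorem}

Placing two extremal sets in opposite facets shows that $\sigma$ is superadditive, that is, $\sigma(\ell)+\sigma(\ell')\le\sigma(\ell+\ell')$. Its values at $0,1,2,3,4$ are $0,0,1,2,4$.

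\section{The Defect of Generic HRS Codes}

We begin with a small HRS code that is not $4$-MDS.

\begin{example}\label{ex:seven}
Let $q=7$, $r=4$, $s=2$, $t=3$ and $\A=(1,2,3,4)$, so that $n=8$ and $d=6$. Take
$$\bs y=\begin{pmatrix}0&0&0&0\\1&1&6&6\end{pmatrix}.$$
The zero codeword is at distance $4$ from $\bs y$. The codeword of each of
$$3(X-1)(X-3),\quad 2(X-1)(X-4),\quad 6(X-2)(X-3),\quad 3(X-2)(X-4)$$
agrees with $\bs y$ in two full columns, and is also at distance $4$. Hence $D_4\le20=4(n-t)$ and $\Delta_4\ge4$. We shall see in Section 4 that changing the field or the points does not help.
\end{example}

We now turn to upper bounds. Let $F$ be a field and $K=F(x_1,\dots,x_r)$, and take the indeterminates $x_1,\dots,x_r$ as evaluation points. Let $U\subseteq K[X]$ be a finite-dimensional vector space over a \emph{subfield} of $K$. With dimensions taken over that subfield, put
$$U_{j,b}=\{f\in U:\nu_j(f)\ge b\},\qquad \wt_j(U)=\sum_{b=1}^s\dim U_{j,b},\qquad \wt(U)=\sum_{j=1}^r\wt_j(U).$$
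A basis $f_1,\dots,f_\ell$ adapted to the chain $U_{j,1}\supseteq\dots\supseteq U_{j,s}$ satisfies $\wt_j(U)=\sum_i\min\{s,\nu_j(f_i)\}$.

All derivatives in this section are taken in the coordinates
$$z_0=X,\qquad z_j=X-x_j\quad(1\le j\le r).$$
The translation $z\mapsto z+u$ sends $X$ to $X+u_0$ and $x_j$ to $x_j+u_0-u_j$. Hence, for $f\in F[z]=F[x_1,\dots,x_r,X]$,
\begin{equation}\label{eq:cost}
\deg_X\partial^{(\beta)}f\le\deg_Xf,\qquad \nu_j(\partial^{(\beta)}f)\ge\nu_j(f)-\beta_j\quad(1\le j\le r).
\end{equation}
The same two inequalities hold for the ordinary derivatives $\partial^\beta=\prod_j(\partial/\partial z_j)^{\beta_j}$ on $K[X]$. Note that differentiating in $z_0$ costs nothing.

\begin{lemma}\label{lem:orders}
Let $f_1,\dots,f_\ell\in F[z]$ be linearly independent over $F$. There is a set $\mathcal B\subseteq\mathbb N^{r+1}$ of size $\ell$ such that
$$\det\bigl(\partial^{(\beta)}f_i\bigr)_{\beta\in\mathcal B,\,1\le i\le\ell}\ne0\qquad\text{and}\qquad\sum_{\beta\in\mathcal B}|\supp\beta|\le\sigma(\ell).$$
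\end{lemma}
\begin{proof}
Put $\bs f=(f_1,\dots,f_\ell)$. Suppose that $c_i\in F(z)$ satisfy $\sum_ic_i\partial^{(\beta)}f_i=0$ for all $\beta$. Then $\sum_ic_if_i(z+u)=0$ in $F(z)[u]$. Replacing $u$ by $u-z$ gives $\sum_ic_if_i(u)=0$, so all $c_i$ vanish. Thus the vectors $\partial^{(\beta)}\bs f$ span $F(z)^\ell$.

Let $\prec$ be the graded lexicographic order. Let $\mathcal B$ consist of those $\beta$ for which $\partial^{(\beta)}\bs f$ is not in the span of the vectors $\partial^{(\gamma)}\bs f$ with $\gamma\prec\beta$. Then $|\mathcal B|=\ell$ and the determinant is nonzero.

If $\gamma\notin\mathcal B$, there is a relation
$$c\,\partial^{(\gamma)}\bs f=\sum_{\gamma'\prec\gamma}c_{\gamma'}\partial^{(\gamma')}\bs f,\qquad c,c_{\gamma'}\in F[z],\quad c\ne0.$$
Apply $\partial^{(\tau)}$, where $\tau$ and $\gamma$ have disjoint supports. By (\ref{eq:leibniz}), the vector $\partial^{(\gamma+\tau)}\bs f$ occurs with coefficient $c$, and all other derivatives of $\bs f$ that occur have index $\prec\gamma+\tau$. Hence $\gamma+\tau\notin\mathcal B$. It follows that $\mathcal B$ is closed under replacing a coordinate by zero.

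The map $\beta\mapsto\{(j,\beta_j):j\in\supp\beta\}$ embeds $\mathcal B$ in the hypercube of subsets of a finite set. The image of $\beta$ has $|\supp\beta|$ lower neighbours, and all of them lie in the image of $\mathcal B$. Theorem~\ref{thm:cube} completes the proof.
\end{proof}

\begin{lemma}\label{lem:design}
Let $U\subseteq K[X]$ be an $F$-subspace of dimension $\ell\ge1$ whose elements have degree at most $k$. Then
$$\wt(U)\le\ell k+s\,\sigma(\ell).$$
Suppose that $s=1$ or that $s$ is a power of the characteristic of $F$. If $\ell\le2^m$, $r\ge3m$ and $k=sm$, then equality holds for some $U$.
\end{lemma}
\begin{proof}
After multiplying $U$ by an element of $K^*$, we may assume that $U\subseteq F[z]$. Apply Lemma~\ref{lem:orders} to a basis, and let $W\in K[X]$ be the nonzero determinant. By (\ref{eq:cost}), $\deg W\le\ell k$. A change of basis multiplies $W$ by an element of $F^*$, so to estimate $\nu_j(W)$ we may use a basis adapted at $j$. For such a basis,
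$$\nu_j(\partial^{(\beta)}f_i)\ge\max\{0,\nu_j(f_i)-\beta_j\}\ge\min\{s,\nu_j(f_i)\}-\min\{s,\beta_j\}.$$
Expanding the determinant gives $\nu_j(W)\ge\wt_j(U)-\sum_{\beta\in\mathcal B}\min\{s,\beta_j\}$. Therefore
$$\wt(U)\le\deg W+s\sum_{\beta\in\mathcal B}|\supp\beta|\le\ell k+s\,\sigma(\ell).$$

For the second assertion, choose $m$ disjoint triples of points. If the $h$-th triple is $(x,x',x'')$, put $A_h=(x'-x'')(X-x)$ and $B_h=(x''-x)(X-x')$. Then $A_h+B_h$ vanishes at $x''$. Let $S\subseteq\{0,1\}^m$ be the set of binary expansions of $0,\dots,\ell-1$, and let $U$ be the $F$-span of
$$f_v=\prod_{h=1}^mA_h^{sv_h}B_h^{s(1-v_h)},\qquad v\in S.$$
These polynomials are linearly independent over $F$, because the ratios $A_h/B_h$ are algebraically independent. Each $f_v$ vanishes to order $s$ at $x$ or at $x'$, so these two points contribute at least $s\ell$ to $\wt(U)$. For each edge $\{v,v'\}$ of $S$ in direction $h$, the sum $f_v+f_{v'}$ is divisible by $A_h^s+B_h^s=(A_h+B_h)^s$. These edges are disjoint, so each of them contributes $s$ at $x''$. Summing over $h$ gives $\wt(U)\ge\ell sm+s\,\sigma(\ell)$.
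\end{proof}

In large characteristic there is also a bound that does not involve $s$.

\begin{lemma}\label{lem:large}
Suppose that either $F$ has characteristic zero and $F'=F$, or $F=\F_p$ with $p>k$ and $F'=\F_p(x_1^p,\dots,x_r^p)$. Let $U\subseteq K[X]$ be an $F'$-subspace of dimension $\ell\ge1$ whose elements have degree at most $k$. Then
$$\wt(U)\le\ell k+\binom\ell2.$$
\end{lemma}
\begin{proof}
Let $\bs f=(f_1,\dots,f_\ell)$ be a basis. The ordinary derivatives $\partial^\beta$ are $F'$-linear. So, exactly as in Lemma~\ref{lem:design}, any $\ell$ vectors $\partial^\beta\bs f$, $\beta\in\mathcal B$, that are independent over $F(z)$ give
\begin{equation}\label{eq:ordinary}
\wt(U)\le\ell k+\sum_{\beta\in\mathcal B}|\beta|.
\end{equation}
Let $F_0\subseteq F(z)$ be the common kernel of the derivations $\partial/\partial z_j$. It is $F$ in the first case and $F'(X^p)$ in the second. The $f_i$ are independent over $F_0$. In the second case, this follows by clearing denominators in a relation and using $\deg f_i<p$ to separate the powers of $X^p$.

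Let $V_m$ be the $F(z)$-span of the vectors $\partial^\beta\bs f$ with $|\beta|\le m$. If $V_{m+1}=V_m$, then $V_m$ is stable under every $\partial/\partial z_j$. The derivative of a vector in its reduced echelon basis lies in $V_m$ and is zero in all pivot positions, so it vanishes. Thus $V_m$ has a basis with entries in $F_0$. Since $\bs f\in V_m$ and the $f_i$ are independent over $F_0$, we get $V_m=F(z)^\ell$.

Consequently $\dim V_m\ge\min\{m+1,\ell\}$ for all $m$. We can therefore choose $\mathcal B$ with orders at most $0,1,\dots,\ell-1$, and (\ref{eq:ordinary}) gives the result.
\end{proof}

Next we pass from subspaces to patterns. Let $\lambda$ be a nonnegative superadditive function on $\{0,\dots,L\}$; in particular $\lambda(0)=0$. Call a pattern with $|I|\le L+1$ \emph{$(k,\lambda)$-critical} if the inequality
\begin{equation}\label{eq:sparse}
w(J)\le(|J|-1)k+\lambda(|J|-1)
\end{equation}
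fails for $J=I$ and holds for every nonempty proper subset $J$. Singletons always satisfy (\ref{eq:sparse}). Hence every pattern with $|I|\le L+1$ that violates (\ref{eq:sparse}) contains a critical pattern with at least two rows.

\begin{lemma}\label{lem:critical}
Let $(P_i)_{i\in I}$ be a nontrivial solution in $K[X]$ of a $(k,\lambda)$-critical pattern. Let $U$ be the span of the differences $P_i-P_{i'}$ over a subfield $F'$ of $K$, and let $\ell=\dim U$. Then $\wt(U)>\ell k+\lambda(\ell)$.
\end{lemma}
\begin{proof}
We follow~\cite{CZ,LGZ}. Choose $F'$-affine subspaces $T_0\subset T_1\subset\dots\subset T_\ell$ with $\dim T_h=h$, each spanned by some of the $P_i$. Put $T_{-1}=\emptyset$ and $I_h=\{i:P_i\in T_h\setminus T_{h-1}\}$. The sets $I_0,\dots,I_\ell$ are nonempty and partition $I$. They are proper subsets because $\ell\ge1$. Any choice of one polynomial from each part is affinely independent.

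Fix $j$, and let $b_h=\max_{i\in I_h}a_{ij}$. From each part, choose a polynomial that attains this maximum. Subtracting one with the largest $b_h$ from the other $\ell$ gives a basis of $U$, and hence
$$\wt_j(U)\ge\sum_hb_h-\max_hb_h=w_j(I)-\sum_hw_j(I_h).$$
Now sum over $j$ and apply (\ref{eq:sparse}) to each part. Since $\ell+\sum_h(|I_h|-1)=|I|-1$, superadditivity gives
$$\wt(U)>\ell k+\lambda(|I|-1)-\sum_h\lambda(|I_h|-1)\ge\ell k+\lambda(\ell).\qedhere$$
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{thm:main}
Let $p$ be a prime, let $r,s,L\ge1$ and let $1\le t\le rs$. There is a nonzero polynomial $\Phi\in\F_p[x_1,\dots,x_r]$ with the following property. If $\F_q$ has characteristic $p$ and $\A\in\F_q^r$ satisfies $\Phi(\A)\ne0$, then the entries of $\A$ are distinct and, for all $1\le m\le L$, the HRS code of dimension $t$ on $\A$ satisfies
$$\Delta_m\le s\,\sigma(m)\le\frac s2\,m\log_2m.$$
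If $p\ge t$, it also satisfies $\Delta_m\le\binom m2$.
\end{theorem}
\begin{proof}
Take $F=\F_p$ and $\lambda=s\sigma$. By Lemmas~\ref{lem:design} and~\ref{lem:critical}, a $(k,\lambda)$-critical pattern $a$ has no nontrivial solution of degree at most $k$ over $K$. So $M_{a,k}$ has full column rank over $K$. If $p\ge t$, the same holds for $\lambda(m)=\binom m2$, by Lemmas~\ref{lem:large} and~\ref{lem:critical} with $F'=\F_p(x_1^p,\dots,x_r^p)$.

For each of these finitely many critical patterns, choose a nonzero maximal minor of $M_{a,k}$. Let $\Phi$ be the product of these minors and of $\prod_{j<j'}(x_j-x_{j'})$.

Suppose that $\Delta_m>\lambda(m)$. By Lemma~\ref{lem:pattern}, a pattern that violates (\ref{eq:sparse}) has a solution at $\A$ consisting of distinct polynomials of degree at most $k$. Its restriction to a critical subpattern is a nontrivial solution, so $\Phi(\A)=0$.
\end{proof}

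By the Schwartz-Zippel lemma, the condition $\Phi(\A)\ne0$ excludes at most a fraction $\deg(\Phi)/q$ of all tuples.

\section{Lower Bounds and the Classification}

The following lower bounds hold for every choice of evaluation points.

\begin{lemma}\label{lem:lower}
Consider any HRS code over $\F_q$.
\begin{enumerate}
\item[(1)] If $s$ is a power of $p$, $L\ge2$, $r\ge2L-1$ and $s+1\le t\le n-(2L-2)s+1$, then $\Delta_L\ge s(L-1)$.
\item[(2)] If $s\ge2$, $u,v\ge1$, $r\ge u+v$ and $3\le t\le n-2(u+v)+3$, then $\Delta_{uv}\ge2uv-u-v$.
\item[(3)] If $s\ge3$, $r\ge3$ and $5\le t\le n-4$, then $\Delta_3\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a pattern with $L+1$ rows is supported on the first $r_0$ points, has entries at most $s_0\le s$, and has a solution of degree at most $k_0$ consisting of distinct polynomials. Let $0\le k-k_0\le n-r_0s_0$. Choose integers $c_j\ge0$ with sum $k-k_0$ such that $c_j\le s-s_0$ for $j\le r_0$ and $c_j\le s$ otherwise. Multiply the solution by $\prod_j(X-\alpha_j)^{c_j}$, and add $c_j$ to column $j$ of the pattern. This increases $w(I)$ by $L(k-k_0)$. So Lemma~\ref{lem:pattern} gives $\Delta_L\ge w(I)-Lk_0$, with $w(I)$ computed in the original pattern. It remains to give three such patterns.

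(1) Take $(r_0,s_0,k_0)=(2L-1,s,s)$. Put $Q_0=0$ and $Q_1=X-\alpha_1$. For $2\le i\le L$, let $Q_i$ be the polynomial of degree one that agrees with $Q_0$ at $\alpha_{2i-2}$ and with $Q_1$ at $\alpha_{2i-1}$. The polynomials $Q_i^s$ are distinct. At each of the $2L-1$ points, two of them agree to order $s$, because $Q_i^s-Q_{i'}^s=(Q_i-Q_{i'})^s$. Hence $w(I)=s(2L-1)$.

(2) Take $(r_0,s_0,k_0)=(u+v,2,2)$. For $j\ne j'$, put
$$P_{jj'}=\frac{(X-\alpha_j)(X-\alpha_{j'})}{\alpha_j-\alpha_{j'}}.$$
This polynomial is congruent to $X-\alpha_j$ modulo $(X-\alpha_j)^2$, and to $-(X-\alpha_{j'})$ modulo $(X-\alpha_{j'})^2$. Use the $uv$ polynomials $P_{jj'}$ with $j\le u<j'\le u+v$, together with the zero polynomial. The row of $P_{jj'}$ has entries $2$ in columns $j,j'$ and $0$ elsewhere. The row of the zero polynomial has entries $1$ in all $u+v$ columns. Hence $w(I)=4uv+(u+v)-2(u+v)$.

(3) Take $(r_0,s_0,k_0)=(3,3,4)$, and use $0,P_{12}^2,P_{13}^2,P_{23}^2$. At $\alpha_j$, two of them are congruent to $(X-\alpha_j)^2$ modulo $(X-\alpha_j)^3$. Give these two the entry $3$, the zero polynomial the entry $2$, and the remaining one the entry $0$. Hence $w(I)=15$.
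\end{proof}

Part (1) matches the bound $s\,\sigma(L)$ for $L=2,3$. It includes the case $s=p$, which is allowed in~\cite{GuZhang}; large lists at $t=p+1$ were also found in~\cite{LGZ}. Part (2) extends Example~\ref{ex:seven}, and gives $\Delta_L\ge2L-2\sqrt L$ for $L=u^2$. Part (3) matches the bound $\binom L2$ for $L=3$. Its error locators are the polynomials $(X-\alpha_j)^3$ and $\prod_{j\le3}(X-\alpha_j)$, which form the counterexample of~\cite[Example 4]{GS}.

One case is not decided by the bounds so far, namely $s=2$ and $L=3$. To settle it we use Gordan's extension of L\"uroth's theorem~\cite[Chapter 1]{Schinzel}: a field between $F$ and $F(z)$ that has transcendence degree one over $F$ is of the form $F(\phi)$.

\begin{lemma}\label{lem:23}
Let $F=\overline{\mathbb Q}$, $s=2$ and $|I|=4$. If a pattern has a solution in $K[X]$ of degree at most $k$ that is affinely independent over $F$, then $w(I)\le3k+2$.
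\end{lemma}
\begin{proof}
Suppose that $w(I)\ge3k+3$. Let $U$ be the $F$-span of the differences, with basis $\bs f=(f_1,f_2,f_3)$. For each $j$, the differences $P_i-P_{i_j}$ with $i\ne i_j$ form a basis of $U$. Hence $w_j(I)\le\wt_j(U)$. If equality holds, then for $b=1,2$ the space $U_{j,b}$ has a basis consisting of those differences with $a_{ij}\ge b$.

If $\bs f$ and its first derivatives spanned $F(z)^3$, then (\ref{eq:ordinary}) would give $\wt(U)\le3k+2$. So the Jacobian matrix of $(f_2/f_1,f_3/f_1)$ has rank at most one. These two functions do not lie in $F$, so they generate a field of transcendence degree one. Write it as $F(A/B)$ with $A,B\in K[X]$ coprime, and put $\delta=\max\{\deg A,\deg B\}$. Then
$$f_i=g\,u_i(A,B),$$
where $u_1,u_2,u_3$ are linearly independent binary forms over $F$, of a common degree $e\ge2$ and with no common zero. The polynomials $u_i(A,B)$ have no common root, and their largest degree is $e\delta$. Hence $g\in K[X]$ and $k\ge\deg g+e\delta$. Put $U'=g^{-1}U$. Then
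\begin{equation}\label{eq:chain}
3\deg g+3e\delta+3\le w(I)\le\wt(U)\le\sum_j\bigl(3\nu_j(g)+\wt_j(U')\bigr)\le3\deg g+\wt(U').
\end{equation}

Call $j$ \emph{special} if some nonzero $l_j\in FA+FB$ vanishes at $x_j$. Such an $l_j$ is unique up to a scalar. Binary forms over $F$ split into linear factors, so $\wt_j(U')=0$ unless $j$ is special. Also $\wt_j(U')\le4$ for every $j$, since the elements of $U'$ have no common root. Lemma~\ref{lem:large}, applied to $FA+FB$, gives
\begin{equation}\label{eq:pencil}
\sum_{j\text{ special}}\min\{2,\nu_j(l_j)\}\le2\delta+1.
\end{equation}
By (\ref{eq:chain}) there is a special index, so $\delta\ge1$, and $3e\delta+3\le4(2\delta+1)$. Thus $e=2$ or $(e,\delta)=(3,1)$.

Suppose that $(e,\delta)=(3,1)$. Then there are three special indices, each with $\nu_j(l_j)=1$ and $\wt_j(U')=4$, and the corresponding $l_j$ are pairwise independent. For each of them, $U'$ contains the two-dimensional space $l_j^2(FA+FB)$. Two such spaces of cubic forms intersect in zero, which contradicts $\dim U'=3$.

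Hence $e=2$, and $U'$ consists of all quadratic forms in $A,B$ over $F$. For special $j$, we have $\wt_j(U')=3$ if $\nu_j(l_j)=1$, and $\wt_j(U')=4$ otherwise. By (\ref{eq:pencil}), $\wt(U')\le6\delta+3$. So equality holds throughout (\ref{eq:chain}), and there are $2\delta+1$ special indices, all with $\nu_j(l_j)=1$. At each of them,
$$w_j(I)=\wt_j(U)=\sum_{b=0}^2\min\{2,\nu_j(g)+b\}=3\nu_j(g)+3,$$
which forces $\nu_j(g)=0$. Each $l_j$ has at most $\delta$ roots. So three special indices, say $1,2,3$, have pairwise independent $l_j$, and we scale these so that $l_1+l_2+l_3=0$.

For $j=1,2,3$, the space $U_{j,1}=gl_j(FA+FB)$ is spanned by the differences within a triple of the four polynomials, and $U_{j,2}=Fgl_j^2$ is spanned by one difference within that triple. The three triples are distinct. Label the polynomials $P_0,\dots,P_3$ so that the $j$-th triple omits $P_j$, and subtract $P_0$ from all four. Then $P_1\in U_{2,1}\cap U_{3,1}$, and similarly for $P_2$ and $P_3$. So
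$$P_0=0,\qquad P_1=c_1gl_2l_3,\qquad P_2=c_2gl_1l_3,\qquad P_3=c_3gl_1l_2,\qquad c_i\in F^*.$$
Within $\{P_0,P_2,P_3\}$, the only difference that can be proportional to $gl_1^2$ is $P_2-P_3=gl_1(c_2l_3-c_3l_2)$, up to sign. This requires $c_2=-c_3$. In the same way $c_1=-c_2$ and $c_1=-c_3$. Hence $2c_1=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:class}
Let $s,L\ge1$. If $s=1$, $L\le2$ or $(s,L)=(2,3)$, then for all $r\ge1$ and $1\le t\le rs$ there is an $L$-MDS HRS code with these parameters over some finite field. In all other cases, no HRS code with $r\ge4$ and $5\le t\le rs-5$ is $L$-MDS, over any finite field.
\end{theorem}
\begin{proof}
The case $s=1$ is the theorem of~\cite{BGM} quoted in the introduction. The case $L\le2$ follows from Theorem~\ref{thm:main} with $p\ge t$.

Let $(s,L)=(2,3)$ and $F=\overline{\mathbb Q}$. Let $\lambda$ take the values $0,0,1,2$ at $0,1,2,3$. Suppose that a $(k,\lambda)$-critical pattern has a nontrivial solution of degree at most $k$ over $K$, and let $\ell$ be the dimension of the $F$-span of its differences. Lemmas~\ref{lem:large} and~\ref{lem:critical} exclude $\ell\le2$, and Lemma~\ref{lem:23} excludes $\ell=3$. So every critical pattern has a matrix of full column rank. The construction in Theorem~\ref{thm:main} now gives a nonzero $\Phi\in\mathbb Z[x_1,\dots,x_r]$. Choose a prime $p$ with $\Phi\not\equiv0\pmod p$, and a point $\A$ over a finite extension of $\F_p$ with $\Phi(\A)\ne0$. The resulting code satisfies $\Delta_m\le m-1$ for $m\le3$.

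In all other cases, either $s\ge2$ and $L\ge4$, or $s\ge3$ and $L=3$. In the first case, Lemma~\ref{lem:lower}(2) with $u=v=2$ gives $\Delta_4\ge4$. In the second, Lemma~\ref{lem:lower}(3) gives $\Delta_3\ge3$.
\end{proof}

\section{HRS Codes over Fields of Linear Size}

The polynomial $\Phi$ in Theorem~\ref{thm:main} may have very large degree. If we give up $\varepsilon n$ in the radius, a field of linear size is enough.

\begin{theorem}\label{thm:linear}
Let $r,s,L\ge1$, $1\le t\le n=rs$ and $0<\varepsilon<1$. Let $q$ be any prime power with
$$q\ge r+2sLn\,(s+1)^{L(L+4)/\varepsilon}.$$
Choose $\A$ uniformly among the $r$-tuples of distinct elements of $\F_q$. With probability at least $1-2^{-r}$, the HRS code satisfies $\Delta_L\le L\varepsilon n+s\,\sigma(L)$. In particular, every NRT ball of radius at most
$$\frac{L}{L+1}\left(1-\frac tn-\varepsilon-\frac{\log_2L}{2r}\right)n$$
then contains at most $L$ codewords.
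\end{theorem}
\begin{proof}
Put $h=\lfloor\varepsilon n\rfloor$, $k'=k+h<2n$ and $\lambda=s\sigma$. Suppose that $\Delta_L>Lh+\lambda(L)$. By Lemma~\ref{lem:pattern}, some $(k',\lambda)$-critical pattern $a$ has a nontrivial solution at $\A$ of degree at most $k$. Normalize this solution and multiply it by $1,X,\dots,X^h$. This shows that the kernel of $M_{a,k'}(\A)$ has dimension at least $h+1>\varepsilon n$. On the other hand, $M_{a,k'}$ has full column rank over $\F_p(x_1,\dots,x_r)$, by Lemmas~\ref{lem:design} and~\ref{lem:critical}, which hold for every degree bound.

Fix $a$. Let $\rho_j$ be the rank of $M_{a,k'}$ after substituting $\alpha_1,\dots,\alpha_j$ for $x_1,\dots,x_j$. At most $sL$ rows involve $x_j$, so $0\le\rho_{j-1}-\rho_j\le sL$. A kernel of dimension greater than $\varepsilon n$ therefore requires the rank to drop at more than $\varepsilon r/L$ steps.

Condition on $\alpha_1,\dots,\alpha_{j-1}$, and choose a nonzero minor of size $\rho_{j-1}$. Its degree in $x_j$ is at most $sLk'$, so at most $sLk'$ values of $\alpha_j$ make it identically zero. The conditional probability of a drop at step $j$ is thus at most
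$$\theta=\frac{2sLn}{q-r}\le(s+1)^{-L(L+4)/\varepsilon}.$$
There are at most $2^r$ sets of steps, and at most $(s+1)^{r(L+2)}$ patterns with at most $L+1$ rows. The probability of failure is therefore at most
$$(s+1)^{r(L+3)}\,\theta^{\varepsilon r/L}\le(s+1)^{-r}\le2^{-r}.$$
The last assertion follows from $D_L=Ld-\Delta_L>L\bigl(n-t-\varepsilon n-\frac s2\log_2L\bigr)$.
\end{proof}

Given $0<\eta<1$, take $L=\lceil2/\eta\rceil$, $\varepsilon=\eta/4$ and $r\ge(2/\eta)\log_2L$. The theorem then gives relative radius $1-t/n-\eta$ with lists of size $\lceil2/\eta\rceil$, over every field of size at least $r(s+1)^{O(1/\eta^3)}$. For a fixed rate below $1$ and large $r$, the construction in Section 2.2 shows that this list size is optimal up to a constant factor. If $s$ and $\eta$ are fixed and $p\ge t$, the algorithm of~\cite[Theorem 1.1]{LGZ} finds the list in polynomial time.

\section{Conclusion}

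In this paper, we determined the pairs $(s,L)$ for which $L$-MDS HRS codes exist in all lengths and dimensions. Unlike RS codes, HRS codes with $s\ge2$ fail to be $4$-MDS outside a narrow range of parameters. For generic evaluation points, however, their defect is bounded independently of the length, and this gives list decoding up to capacity with constant list size in every characteristic.

We have not determined the exact generic defect for $L\ge4$. When $s$ is a power of $p$, it lies between $s(L-1)$ and $s\,\sigma(L)$ in the range of Lemma~\ref{lem:lower}(1). Since Lemma~\ref{lem:design} is sharp, removing the logarithmic factor would require more information about a list than the subspace that it spans.

\end{document}
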